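# STOCHASTIC FIXED-POINT ALGORITHMS WITH OPTIMAL SAMPLE COMPLEXITY FOR WASSERSTEIN BARYCENTER OF NON-PARAMETRIC MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Neufeld, and Xiang proved that a sample-based fixed-point iteration for the Wasserstein barycenter accumulates almost surely at fixed-points. Their theorem requires Hölder densities on smooth uniformly convex sets, and sample sizes that depend on unknown regularity constants of the iterates. It gives no rate, and it identifies the limit only when the fixed-point is unique. We construct a stochastic fixed-point algorithm with explicit parameters that satisfies the same conclusions for all compactly supported inputs, provided that one of them has a density. After $n$ samples per input, its fixed-point residual in the 1-Wasserstein distance is of order $n^{-1/d}$ in dimension $d\ge5$, which is optimal. A second algorithm converges to the barycenter even if there are several fixed-points. For $\alpha$-Hölder densities on convex sets and $d\ge3$, its excess objective value attains the minimax rate $n^{-2(1+\alpha)/(2\alpha+d)}$. No regularity of the barycenter or of any optimal transport map is assumed.

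**Keywords:** Wasserstein barycenter, fixed-point iteration, optimal transport, sample complexity, minimax rate

## 1. Introduction

Probability distributions that need to be aggregated, such as subset posteriors or simulated forecasts, are often accessible only through samples. This paper studies how many samples a fixed-point method needs in order to aggregate them through their Wasserstein barycenter.

**Definition 1.1** ($\mathcal W_p$-distance and $\mathcal W_2$-barycenter [2])**.** *For $p\in\{1,2\}$, let $\mathcal W_p(\mu,\nu)^p:=\min_{\pi\in\Pi(\mu,\nu)}\int\|x-y\|^p\,\mathrm d\pi$, where $\Pi(\mu,\nu)$ is the set of couplings. Given $\nu_1,\dots,\nu_K\in\mathcal P_2(\mathbb R^d)$ and positive weights $w_1,\dots,w_K$ with sum 1, set*
$$V(\mu):=\sum_{k=1}^K w_k\mathcal W_2(\mu,\nu_k)^2,\qquad V^\star:=\min_{\mu\in\mathcal P_2(\mathbb R^d)}V(\mu).$$
*A minimizer $\bar\mu$ is called a $\mathcal W_2$-barycenter.*

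For absolutely continuous $\mu$, let $T^\mu_{\nu_k}$ be the optimal transport (OT) map from $\mu$ to $\nu_k$. Álvarez-Esteban, del Barrio, Cuesta-Albertos, and Matrán [4] proposed to iterate the operator
$$G(\mu):=\Big[\sum_{k=1}^K w_kT^\mu_{\nu_k}\Big]\sharp\mu .$$
Chen, Neufeld, and Xiang replaced the OT maps with estimators and obtained the following result.

**Theorem 1.2** ([12, Theorem 3.13])**.** *Let each $\nu_k$ have a Hölder density, bounded above and away from zero, on a compact uniformly convex set with $\mathcal C^2$-boundary. Run [12, Algorithm 2] with the parameters in [12, Setting 3.12]. Then, almost surely, the iterates are tight and all their $\mathcal W_2$-accumulation points are fixed-points of $G$. If $G$ has only one fixed-point, the iterates converge almost surely to $\bar\mu$.*

Their proof applies Caffarelli's regularity theory to every iterate. The estimators therefore need curvature bounds for unknown OT maps. For $d\ge5$, the error bound used in iteration $t$ calls for at least $C_t\,t^{d(1+\beta)}$ samples, where $\beta>0$ and the growth of $C_t$ is not controlled. No rate is obtained [12, Remark 3.16], and no sufficient condition for a unique fixed-point is available for these inputs [12, Remark 3.15].

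We improve Theorem 1.2 in the following ways.

(i) Algorithm 1 satisfies both conclusions of Theorem 1.2 for all compactly supported inputs of which one is absolutely continuous. Its parameters are explicit, and its fixed-point residual obeys a non-asymptotic bound at the end of every stage (Theorem 3.7). A version that takes one step per batch of samples, as in [12], is also covered (Corollary 3.8).

(ii) Algorithm 2 adds an exploration step. It converges to the barycenter at an explicit rate, with no assumption on the fixed-points of $G$ (Theorem 3.10).

(iii) For fixed $K$, these rates are optimal in the number $n$ of samples per input, apart from one factor $\sqrt{\log n}$ (Corollary 4.6 and Theorem 5.1).

With $h(n):=n^{-(1+\alpha)/(2\alpha+d)}$, the rates are as follows.

| Inputs | Algorithm 1: $\mathbb E\,\mathcal W_1(\widehat\mu,G(\widehat\mu))$ | Algorithm 2: $(\mathbb E[V(\widehat\mu)-V^\star])^{1/2}$ | Lower bound for both |
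|---|---|---|---|
| compactly supported, $d\ge5$ | $n^{-1/d}$ | $n^{-1/d}$ | $n^{-1/d}$ |
| positive $\alpha$-Hölder densities on convex bodies, $d\ge3$ | $h(n)\sqrt{\log n}$ | $h(n)$ | $h(n)$ |

The second row covers all inputs of Theorem 1.2 without knowledge of their supports, and all $\alpha>0$ when the supports are known. In that row, Algorithm 2 also attains the optimal rate $h(n)$ for $\mathcal W_1(\widehat\mu,\bar\mu)$.

The analysis rests on two estimates. Proposition 3.5 shows that, once an iterate is smoothed by an exponential kernel, a short empirical step forces a small true residual, even for singular inputs. Proposition 3.9 compares the true and estimated excess objective values up to a factor of 2. Allowing this factor makes the additive error quadratic in the estimation error.

These results concern new implementations of the scheme in [12], and not [12, Algorithm 2] itself. Our bounds for $\mathcal W_2(\widehat\mu,\bar\mu)$ and for the $\mathcal W_2$-residual of Algorithm 1 are the square roots of the $\mathcal W_1$-bounds. We do not claim that they are optimal.

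### 1.1. Literature review

*Iterative methods for $\mathcal W_2$-barycenters.* Zemel and Panaretos [34] interpreted the $G$-iteration as gradient descent, and Chewi et al. [14] obtained rates for Gaussian inputs. Stochastic gradients and general costs are treated in [6] and [30]. The discrete step that we use is the location update of Cuturi and Doucet [17]. The revised version [13] of [12] adds an abstract convergence theorem and sufficient conditions for a geometric rate in the number of iterations. Its concrete algorithm still assumes Caffarelli-type regularity. For exactly known inputs, Xu, Zhu, and Chen [33] proved global convergence of mirror descent. Our exploration step combines their exponential reweighting with the averaging argument of Nesterov and Shikhman [26] and Cutkosky [16]. We claim no novelty for that argument.

*Statistical estimation of OT maps and barycenters.* Sharp rates for regular OT maps are developed in [19, 22, 24]. For barycenters, the closest work is that of Li, Zhu, and Chen [23], who treat densities of Sobolev smoothness $\alpha$ on a cube. They bound $\mathbb E\,\mathcal W_2(\widehat\mu,\bar\mu)^2$ by a multiple of $h(n)^2$ if all Brenier potentials of the barycenter are strongly convex, and of $h(n)$ if one of them is. Without strong convexity they obtain $h(n)^{1/3}$ from the stability theorem of [7]. For Hölder densities we obtain $h(n)$ without strong convexity, together with the optimal rate $h(n)^2$ for the excess objective value and for $\mathcal W_1^2$.

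*Tools taken from earlier work.* The averaged smoothness of Lipschitz convex functions was used for OT stability by Carlier, Delalande, and Mérigot [8]. Related error bounds without regularity appear in [10, 28]. Lemma 2.2 and Proposition 3.9(ii) are instances of this principle. The auxiliary function in Proposition 3.5 is modelled on the Moreau envelope, which Davis and Drusvyatskiy [18] used to compare empirical and population stationarity. Section 4.2 adapts dyadic matching [3, 21] and the convex hull estimate of [20]. Section 5 follows the lower bounds for density estimation in [27].

### 1.2. Organization

Section 2 collects facts on convex functions and duality. Section 3 presents and analyzes the algorithms under an accuracy condition on estimators of the inputs. Section 4 verifies this condition for two estimators. Section 5 proves the lower bounds.

## 2. Notations and Preliminaries

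### 2.1. Notations

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, let $\mathcal X:=[-2,2]^d$, and let $L:=2\sqrt d$. We write $e_1,\dots,e_d$ for the standard basis, $|E|$ for Lebesgue measure, and $\mathcal P_{\rm ac}$ for the absolutely continuous probability measures. The positive constants $c,C$ may change between occurrences. They depend only on $d$ unless stated otherwise. Non-unique optimizers are selected measurably.

After a dilation, we assume throughout that $\nu_1,\dots,\nu_K\in\mathcal P(\mathbb B)$. Every barycenter is then supported in $\mathbb B$, and it is unique if one input is absolutely continuous [2, Proposition 3.5]. On the compact space $\mathcal P(\mathcal X)$ we have $\mathcal W_1^2\le\mathcal W_2^2\le2L\,\mathcal W_1$. For $n\ge2$ and $\alpha>0$, set
$$\kappa(n):=\begin{cases}n^{-2/d}&d\ge5,\\ n^{-1/2}\log n&d\le4,\end{cases}\qquad h(n):=\begin{cases}n^{-\frac{1+\alpha}{2\alpha+d}}&d\ge3,\\ n^{-1/2}\log n&d\le2.\end{cases}$$
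Both quantities lie in $[c\,n^{-1/2},1]$.

### 2.2. Lipschitz convex functions

For $\lambda,\lambda'\in\mathcal P(\mathcal X)$, define
$$D(\lambda,\lambda'):=\sup\Big\{\Big|\int g\,\mathrm d(\lambda-\lambda')\Big|:\ g\text{ is convex and 1-Lipschitz on }\mathcal X\Big\}\le 2L .$$

**Lemma 2.1** (Sampling error)**.** *Let $\lambda_n$ be the empirical measure of $n\ge2$ independent samples from $\lambda\in\mathcal P(\mathcal X)$. Then $\mathbb P[D(\lambda_n,\lambda)>C\kappa(n)]\le n^{-3}$ and $\mathbb E[D(\lambda_n,\lambda)^2]\le C\kappa(n)^2$.*

*Proof of Lemma 2.1.* The bound $\mathbb E\,D(\lambda_n,\lambda)\le C\kappa(n)$ is established in [15, proof of Theorem 2], by chaining with Bronshtein's entropy estimate. Changing one sample changes $D(\lambda_n,\lambda)$ by at most $2L/n$. Since $\sqrt{\log(n)/n}\le C\kappa(n)$, the bounded differences inequality gives the first claim. The second follows because $D\le2L$. □

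**Lemma 2.2** (Second differences)**.** *Let $\chi:\mathbb R^d\to\mathbb R$ be convex and $L$-Lipschitz. For $s\ge0$, put*
$$\Delta_\chi(y,s):=\sum_{i=1}^d\big[\chi(y+\sqrt d\,se_i)+\chi(y-\sqrt d\,se_i)-2\chi(y)\big].$$
*Then $\Delta_\chi$ is non-decreasing in $s$, $\int_{\mathbb B}\Delta_\chi(y,s)\,\mathrm dy\le Cs^2$, and*
$$0\le\chi(y+u)-\chi(y)-\langle g,u\rangle\le\Delta_\chi(y,s)\qquad\forall g\in\partial\chi(y),\ \|u\|\le s.\tag{2.1}$$

*Proof of Lemma 2.2.* Monotonicity follows from convexity. The middle term of (2.1) is a non-negative convex function of $u$. The ball of radius $s$ lies in the convex hull of the points $\pm\sqrt d\,se_i$, and the values at these points sum to $\Delta_\chi(y,s)$. This proves (2.1).

A convex $L$-Lipschitz function $f$ on $\mathbb R$ satisfies $\int_{\mathbb R}[f(v+a)+f(v-a)-2f(v)]\,\mathrm dv=a^2f''(\mathbb R)\le2La^2$. Applying this on lines parallel to the axes gives the integral bound. □

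### 2.3. Optimal transport and duality

**Definition 2.3** (Gap function)**.** *A gap function is a function $\Gamma(x,y)=\varphi(x)+\chi(y)-\langle x,y\rangle$, where $\varphi,\chi:\mathbb R^d\to\mathbb R$ are convex and $L$-Lipschitz, such that $\Gamma(x,y)\ge0$ whenever $x\in\mathcal X$ or $y\in\mathcal X$. For $\lambda,\nu\in\mathcal P(\mathcal X)$, let $\mathcal J_\Gamma(\lambda,\nu):=\min_{\pi\in\Pi(\lambda,\nu)}\int\Gamma\,\mathrm d\pi$.*

The minimizers in this definition are exactly the $\mathcal W_2$-optimal couplings, and
$$\mathcal W_2(\lambda,\nu)^2=\int(\|x\|^2-2\varphi)\,\mathrm d\lambda+\int(\|y\|^2-2\chi)\,\mathrm d\nu+2\mathcal J_\Gamma(\lambda,\nu).\tag{2.2}$$

**Lemma 2.4** (Duality)**.** *Let $\lambda,\lambda',\nu,\nu'\in\mathcal P(\mathcal X)$.*

*(i) Some gap function satisfies $\mathcal J_\Gamma(\lambda,\nu)=0$. If $\lambda$ is absolutely continuous, then $T^\lambda_\nu=\nabla\varphi$ for this gap function.*

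*(ii) Let $\delta:=D(\lambda,\lambda')+D(\nu,\nu')$. For every gap function $\Gamma$,*
$$|\mathcal J_\Gamma(\lambda,\nu)-\mathcal J_\Gamma(\lambda',\nu')|\le2L\delta,\qquad|\mathcal W_2(\lambda,\nu)^2-\mathcal W_2(\lambda',\nu')^2|\le4L\delta .$$

*(iii) There are gap functions $\Gamma_k^\star$, with potentials $(\varphi_k,\chi_k)$, such that $F:=\|\cdot\|^2-2\sum_kw_k\varphi_k$ is non-negative on $\mathcal X$ and*
$$V(\mu)-V^\star=\int F\,\mathrm d\mu+2\sum_kw_k\mathcal J_{\Gamma_k^\star}(\mu,\nu_k)\qquad\forall\mu\in\mathcal P(\mathcal X).\tag{2.3}$$

*Proof of Lemma 2.4.* For a continuous $u:\mathcal X\to\mathbb R$, the function $u^\circ(y):=\max_{x\in\mathcal X}\{\langle x,y\rangle-u(x)\}$ is convex and $L$-Lipschitz on $\mathbb R^d$. Put $\varphi:=u^{\circ\circ}$ and $\chi:=\varphi^\circ$. On $\mathcal X$ we have $\varphi\le u$ and $\chi=u^\circ$. Hence $(\varphi,\chi)$ defines a gap function.

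For (i), apply this construction to a Kantorovich potential [32, Theorem 5.10]. If $\Gamma(x,y)=0$ and $y\in\mathcal X$, then $x$ minimizes $\Gamma(\cdot,y)$, so $y\in\partial\varphi(x)$.

By (i), the maximal correlation $\max_{\pi\in\Pi(\lambda,\nu)}\int\langle x,y\rangle\,\mathrm d\pi$ is the minimum of $\int\varphi\,\mathrm d\lambda+\int\chi\,\mathrm d\nu$ over gap functions. It therefore changes by at most $L\delta$ when $(\lambda,\nu)$ is replaced with $(\lambda',\nu')$. Since $\|\cdot\|^2$ is convex and $2L$-Lipschitz on $\mathcal X$, statement (ii) follows.

Barycenter duality [2, Section 2], [9] provides continuous functions $f_k$ on $\mathcal X$ with $\sum_kw_kf_k=0$ and
$$V^\star=\sum_kw_k\int\min_{x\in\mathcal X}\{\|x-y\|^2-f_k(x)\}\,\nu_k(\mathrm dy).$$
Apply the construction to $u=(\|\cdot\|^2-f_k)/2$. Then $F\ge0$ on $\mathcal X$ and $V^\star=\sum_kw_k\int(\|y\|^2-2\chi_k)\,\mathrm d\nu_k$. Now (2.2) gives (2.3). □

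## 3. Stochastic Fixed-Point Algorithms for $\mathcal W_2$-Barycenter

### 3.1. Settings

We measure the accuracy of an estimate of an input through its effect on the gaps $\mathcal J_\Gamma$.

**Definition 3.1** (Defect)**.** *For $\nu,\widehat\nu\in\mathcal P(\mathbb B)$ and a gap function $\Gamma$, let $\mathcal E_\Gamma(\widehat\nu,\nu)$ be the least $\epsilon\ge0$ such that*
$$\mathcal J_\Gamma(\lambda,\widehat\nu)\le2\mathcal J_\Gamma(\lambda,\nu)+\epsilon\quad\text{and}\quad\mathcal J_\Gamma(\lambda,\nu)\le2\mathcal J_\Gamma(\lambda,\widehat\nu)+\epsilon\qquad\forall\lambda\in\mathcal P(\mathcal X).$$
*Let $\mathcal E:=\sup_\Gamma\mathcal E_\Gamma$.*

Both defects are suprema of continuous functions of $\widehat\nu$, so they are Borel measurable.

**Assumption 3.2** (Estimators of the inputs)**.** *For each $k$ and $n\ge2$, a finitely supported $\widehat\nu_k\in\mathcal P(\mathbb B)$ is computed measurably from $n$ independent samples of $\nu_k$. There are $A\ge0$ and numbers $\sigma(n)\in(0,1]$ with $\sum_{t\ge1}\sigma(2^t)<\infty$ such that one of the following holds for all $k$ and $n$.*

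*(i) **Uniform accuracy:** $\mathbb E\,\mathcal E(\widehat\nu_k,\nu_k)\le A\sigma(n)^2$.*

*(ii) **Pointwise accuracy:** $\mathbb E\,\mathcal E_\Gamma(\widehat\nu_k,\nu_k)\le A\sigma(n)^2$ for every deterministic gap function $\Gamma$.*

The algorithms use $\sigma(\cdot)$ but not $A$. They are built from two operations.

*Empirical fixed-point step.* Let $\widehat V(\mu):=\sum_kw_k\mathcal W_2(\mu,\widehat\nu_k)^2$. Given a finitely supported $\lambda\in\mathcal P(\mathcal X)$, solve $K$ separate linear programs for optimal couplings $\pi_k\in\Pi(\lambda,\widehat\nu_k)$. Then put
$$\widehat T(x):=\sum_kw_k\int y\,\pi_k(\mathrm dy\,|\,x),\qquad\widehat G(\lambda):=\widehat T\sharp\lambda\in\mathcal P(\mathbb B),\qquad r(\lambda)^2:=\int\|\widehat T(x)-x\|^2\,\lambda(\mathrm dx).$$

*Smoothing.* For $\sigma\in(0,1]$, let $\Lambda_\sigma$ be the probability measure on $[-1,1]^d$ with density proportional to $\exp(-\sum_i|z_i|/\sigma)$. If $\rho\in\mathcal P(\mathbb B)$, then $\rho*\Lambda_\sigma\in\mathcal P_{\rm ac}(\mathcal X)$.

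**Setting 3.3** (Parameters)**.** *For $t\ge1$, let*
$$N_t:=2^t,\quad\sigma_t:=\sigma(N_t),\quad M_t:=\min\{m\ge N_t:\kappa(m)\le\sigma_t^2\},\quad S_t:=\lceil d\sigma_t^{-4}\log(3/\sigma_t)\rceil .$$
*Let $Z_t\subset\mathbb B$ be a $\sigma_t$-net of $\mathbb B$ with at most $(3/\sigma_t)^d$ points.*

**Algorithm 1: Stochastic fixed-point scheme with smoothing.** Choose any $\widehat\rho_0\in\mathcal P(\mathbb B)$. In stage $t=1,2,\dots$, do the following.

1. Compute each $\widehat\nu_k$ from $N_t$ new samples. Set $\rho^{(0)}:=\widehat\rho_{t-1}$.
2. For $s=0,1,\dots$:
   - set $\mu^{(s)}:=\rho^{(s)}*\Lambda_{\sigma_t}$;
   - let $\lambda^{(s)}$ be the empirical measure of $M_t$ new independent samples from $\mu^{(s)}$;
   - set $U_s:=\widehat V(\lambda^{(s)})$ and $\rho^{(s+1)}:=\widehat G(\lambda^{(s)})$;
   - leave the loop if $s\ge1$ and $U_s>U_{s-1}-\sigma_t^2$.
3. With $s$ the last index, set $\widehat\rho_t:=\rho^{(s-1)}$ and output $\widehat\mu_t:=\mu^{(s-1)}$.

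**Algorithm 2: Stochastic fixed-point scheme with exploration.** In stage $t=1,2,\dots$, do the following.

1. Compute each $\widehat\nu_k$ from $N_t$ new samples. Let $\rho^{(0)}=\omega^{(1)}$ be uniform on $Z_t$.
2. For $s=1,\dots,S_t$:
   - set $\lambda^{(s)}:=(1-\frac1s)\rho^{(s-1)}+\frac1s\omega^{(s)}$ and $\rho^{(s)}:=\widehat G(\lambda^{(s)})$;
   - let $b_k$ be an optimal dual variable on $\operatorname{supp}(\widehat\nu_k)$ for the program defining $\mathcal W_2(\lambda^{(s)},\widehat\nu_k)^2$;
   - set $f_s(x):=\sum_kw_k\min_{y\in\operatorname{supp}(\widehat\nu_k)}\{\|x-y\|^2-b_k(y)\}$;
   - define $\omega^{(s+1)}\in\mathcal P(Z_t)$ by $\omega^{(s+1)}(z)\propto\omega^{(s)}(z)\exp(-\sigma_t^2f_s(z))$.
3. Output $\widehat\mu_t:=\rho^{(S_t)}*\Lambda_{\sigma_t}$.

Either algorithm has drawn fewer than $2N_t$ samples from each input when it outputs $\widehat\mu_t$.

### 3.2. Convergence analysis of Algorithm 1

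We first record the usual decrement inequalities; compare [4, Proposition 3.3].

**Lemma 3.4** (Decrements)**.** *Let $\lambda\in\mathcal P(\mathcal X)$ be finitely supported, $\mu\in\mathcal P_{\rm ac}(\mathcal X)$, and $\rho\in\mathcal P(\mathbb B)$. Then*
$$\widehat V(\widehat G(\lambda))\le\widehat V(\lambda)-r(\lambda)^2,\qquad\mathcal W_2(\mu,G(\mu))^2\le V(\mu)-V^\star,\qquad\widehat V(\rho*\Lambda_\sigma)\le\widehat V(\rho)+2d\sigma^2 .$$
*The last inequality also holds for $V$.*

*Proof of Lemma 3.4.* The measure $\sum_kw_k\pi_k(\cdot\,|\,x)$ has mean $\widehat T(x)$. Therefore $\sum_kw_k\int\|\widehat T(x)-y\|^2\,\mathrm d\pi_k=\widehat V(\lambda)-r(\lambda)^2$, which gives the first inequality. The same identity for the true OT maps, together with $V(G(\mu))\ge V^\star$, gives the second. For the third, add independent noise with law $\Lambda_\sigma$ to the first coordinate of an optimal coupling. This noise is centered and has second moment at most $2d\sigma^2$. □

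The next result takes the place of regularity theory. Its constant depends neither on the inputs nor on the iterate.

**Proposition 3.5** (Empirical step and true residual)**.** *Let $\mu=\rho*\Lambda_\sigma$ with $\rho\in\mathcal P(\mathbb B)$ and $\sigma\in(0,1]$. For every finitely supported $\lambda\in\mathcal P(\mathcal X)$,*
$$\mathcal W_1(\mu,G(\mu))\le C\Big(r(\lambda)+\sigma+\frac{D(\lambda,\mu)+\sum_kw_k\mathcal E(\widehat\nu_k,\nu_k)}{\sigma}\Big).$$

*Proof of Proposition 3.5.* Choose gap functions $\Gamma_k$, with potentials $(\varphi_k,\chi_k)$, such that $\mathcal J_{\Gamma_k}(\mu,\nu_k)=0$. Let $\psi:=\sum_kw_k\varphi_k$, so that $G(\mu)=\nabla\psi\sharp\mu$. Define
$$P(x):=\max_{\|u\|\le\sigma}\Big\{\psi(x)-\psi(x+u)+\langle x,u\rangle-\tfrac12\|u\|^2\Big\}\qquad\forall x\in\mathbb R^d .$$
Then $0\le P(x)\le L+\|x\|$.

*Step 1: bounding $\int P\,\mathrm d\lambda$.* For $y\in\mathbb B$, the inequality $\Gamma_k(x+u,y)\ge0$ reads
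$$\varphi_k(x)-\varphi_k(x+u)\le\Gamma_k(x,y)-\langle y,u\rangle .$$
Let $x$ be an atom of $\lambda$. Integrating against $w_k\pi_k(\mathrm dy\,|\,x)$ and summing over $k$ gives
$$P(x)\le\sigma\|x-\widehat T(x)\|+\sum_kw_k\int\Gamma_k(x,y)\,\pi_k(\mathrm dy\,|\,x).$$
Since $\pi_k$ is optimal, Definition 3.1 and Lemma 2.4(ii) yield
$$\int\Gamma_k\,\mathrm d\pi_k=\mathcal J_{\Gamma_k}(\lambda,\widehat\nu_k)\le2\mathcal J_{\Gamma_k}(\lambda,\nu_k)+\mathcal E(\widehat\nu_k,\nu_k)\le4L\,D(\lambda,\mu)+\mathcal E(\widehat\nu_k,\nu_k).$$

*Step 2: passing from $\lambda$ to $\mu$.* We can write
$$P(x)=\psi(x)+\tfrac12\|x\|^2-\min_{\|u\|\le\sigma}\big\{\psi(x+u)+\tfrac12\|u-x\|^2\big\}.$$
The expression in braces is jointly convex in $(x,u)$ and $(2L+1)$-Lipschitz in $x\in\mathcal X$. Thus $P$ is a difference of convex $C$-Lipschitz functions on $\mathcal X$, and $|\int P\,\mathrm d(\mu-\lambda)|\le CD(\lambda,\mu)$. Combined with Step 1, this gives
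$$\int P\,\mathrm d\mu\le\sigma r(\lambda)+CD(\lambda,\mu)+\sum_kw_k\mathcal E(\widehat\nu_k,\nu_k).\tag{3.1}$$

*Step 3: recovering the gradient from translates of $P$.* Let $\psi$ be differentiable at $x$ and let $v\in\{\pm e_1,\dots,\pm e_d\}$. Take $u=-\sigma v$ in the definition of $P(x+\sigma v)$. By convexity of $\psi$,
$$P(x+\sigma v)\ge\psi(x+\sigma v)-\psi(x)-\sigma\langle x,v\rangle-\tfrac32\sigma^2\ge\sigma\langle\nabla\psi(x)-x,v\rangle-\tfrac32\sigma^2 .$$
Consequently,
$$\|\nabla\psi(x)-x\|\le\tfrac32d\sigma+\sigma^{-1}\sum_vP(x+\sigma v).\tag{3.2}$$
If $z$ and $z+\sigma v$ both lie in $[-1,1]^d$, the density of $\Lambda_\sigma$ at $z$ is at most $\mathrm e$ times its density at $z+\sigma v$. Moreover,
$$\Lambda_\sigma\big(\{z:z+\sigma v\notin[-1,1]^d\}\big)=\frac{\mathrm e-1}{2(\mathrm e^{1/\sigma}-1)}\le2\sigma^2 .$$
Since $0\le P\le C$ on $[-3,3]^d$, it follows that $\int P(x+\sigma v)\,\mu(\mathrm dx)\le\mathrm e\int P\,\mathrm d\mu+C\sigma^2$. Integrate (3.2) against $\mu$ and insert (3.1). The claim follows from $\mathcal W_1(\mu,G(\mu))\le\int\|\nabla\psi(x)-x\|\,\mu(\mathrm dx)$. □

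**Lemma 3.6** (Limits of approximate fixed-points)**.** *Suppose that one input is absolutely continuous. If $\mu_n\in\mathcal P_{\rm ac}(\mathcal X)$ converge to $\mu$ and $\mathcal W_1(\mu_n,G(\mu_n))\to0$, then $\mu$ is absolutely continuous and $G(\mu)=\mu$. In particular, $\bar\mu$ is an absolutely continuous fixed-point of $G$.*

*Proof of Lemma 3.6.* Assume that $\nu_1$ is absolutely continuous. Then $\vartheta(a):=\sup\{\nu_1(E):|E|\le a\}$ tends to 0 as $a\to0$.

Fix $n$, write $T^{\mu_n}_{\nu_k}=\nabla\varphi_k$, and put $\psi:=\sum_kw_k\varphi_k$. On a Borel set $\Sigma$ of full $\mu_n$-measure, all Alexandrov Hessians $\nabla^2\varphi_k$ exist and $\nabla^2\varphi_1$ is invertible [25, Theorem 4.4]. There $\nabla^2\psi\succeq w_1\nabla^2\varphi_1\succ0$, so convexity makes $\nabla\psi$ injective on $\Sigma$. For an open set $O$, let $E:=\Sigma\cap(\nabla\psi)^{-1}(O)$. The area formula [5, Section 5.5] gives
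$$|O|\ge\int_E\det\nabla^2\psi\ge w_1^d\int_E\det\nabla^2\varphi_1\ge w_1^d\,|\nabla\varphi_1(E)| .$$
Hence $G(\mu_n)(O)=\mu_n(E)\le\nu_1(\nabla\varphi_1(E))\le\vartheta(w_1^{-d}|O|)$. Since $G(\mu_n)\to\mu$, the same bound holds for $\mu(O)$. Thus $\mu$ is absolutely continuous.

Consider any limit point of $[\mathrm{id},T^{\mu_n}_{\nu_1},\dots,T^{\mu_n}_{\nu_K}]\sharp\mu_n$. Its $(x,y_k)$-marginals are optimal couplings [32, Theorem 5.20]. By Brenier's theorem, they are concentrated on the graphs of the maps $T^\mu_{\nu_k}$. Therefore $G(\mu_n)\to G(\mu)$, and $G(\mu)=\mu$.

For the last claim, take $\mu_n:=\bar\mu*\Lambda_{1/n}$ and use Lemma 3.4. □

**Theorem 3.7** (Convergence of Algorithm 1)**.** *Let $\nu_1,\dots,\nu_K\in\mathcal P(\mathbb B)$, let Assumption 3.2(i) hold, and let $(\widehat\mu_t)_{t\ge1}$ be the output of Algorithm 1.*

*(i) Stage $t$ takes at most $9d\sigma_t^{-2}+2$ empirical fixed-point steps.*

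*(ii) For every $t\ge1$, $\mathbb E\,\mathcal W_1(\widehat\mu_t,G(\widehat\mu_t))\le C(1+A)\sigma_t$, where $C$ depends only on $d$.*

*(iii) Suppose that one input is absolutely continuous. Then $(\widehat\mu_t)_{t\ge1}$ is $\mathcal W_2$-precompact, and almost surely all its accumulation points are fixed-points of $G$. If $G$ has only one fixed-point, then $\mathcal W_2(\widehat\mu_t,\bar\mu)\to0$ almost surely.*

*Proof of Theorem 3.7.* We have $0\le U_s\le(L+1)^2\le9d$. Every step other than the first and the last decreases $U_s$ by at least $\sigma_t^2$. This proves (i).

Let $D^\ast$ be the maximum of $D(\lambda^{(s)},\mu^{(s)})$ over the steps of stage $t$. Apply Lemma 2.1 to each step, conditionally on the past, and take a union bound using (i). Since $\sigma_t^2\ge\kappa(M_t)\ge cM_t^{-1/2}$,
$$\mathbb E\,D^\ast\le C\kappa(M_t)+C\sigma_t^{-2}M_t^{-3}\le C\sigma_t^2 .$$
Let $s$ be the last index. Lemma 3.4, Lemma 2.4(ii), and the stopping rule give
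$$\begin{aligned}r(\lambda^{(s-1)})^2&\le U_{s-1}-\widehat V(\rho^{(s)})\le U_{s-1}-\widehat V(\mu^{(s)})+2d\sigma_t^2\\&\le U_{s-1}-U_s+4LD^\ast+2d\sigma_t^2\le(2d+1)\sigma_t^2+4LD^\ast .\end{aligned}$$
Thus $\mathbb E\,r(\lambda^{(s-1)})\le C\sigma_t$. Proposition 3.5 is a deterministic statement, so it applies to the random pair $(\mu^{(s-1)},\lambda^{(s-1)})$. Taking expectations proves (ii).

Since $\sum_t\sigma_t<\infty$, statement (ii) implies that $\mathcal W_1(\widehat\mu_t,G(\widehat\mu_t))\to0$ almost surely. Statement (iii) follows from the compactness of $\mathcal P(\mathcal X)$ and Lemma 3.6. □

Reusing the samples within a stage gives the optimal total sample size. Convergence alone does not require it.

**Corollary 3.8** (One step per batch)**.** *Let $n_t\ge2$ be deterministic integers with $\sum_t\kappa(n_t)<\infty$, and put $\tau_t:=\kappa(n_t)^{1/2}$. Start from $\mu_1:=\rho*\Lambda_{\tau_1}$ with $\rho\in\mathcal P(\mathbb B)$. In iteration $t$, let $\lambda_t$ and $\widehat\nu_k$ be the empirical measures of $n_t$ new samples from $\mu_t$ and $\nu_k$, and set $\mu_{t+1}:=\widehat G(\lambda_t)*\Lambda_{\tau_{t+1}}$. Then*
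$$\sum_{t\ge1}\mathbb E\big[\mathcal W_1(\mu_t,G(\mu_t))^2\big]\le C\Big(1+\sum_{t\ge1}\kappa(n_t)\Big),$$
*and Theorem 3.7(iii) holds for $(\mu_t)_{t\ge1}$.*

*Proof of Corollary 3.8.* Let $D_t:=D(\lambda_t,\mu_t)+\sum_kw_kD(\widehat\nu_k,\nu_k)$. Lemma 2.1 gives $\mathbb E[D_t^2]\le C\tau_t^4$. By Lemmas 3.4 and 2.4(ii),
$$V(\mu_{t+1})\le V(\mu_t)-r(\lambda_t)^2+8LD_t+2d\tau_{t+1}^2 .$$
Hence $\sum_t\mathbb E[r(\lambda_t)^2]\le C(1+\sum_t\tau_t^2)$. Lemma 2.4(ii) also gives $\mathcal E(\widehat\nu_k,\nu_k)\le2LD(\widehat\nu_k,\nu_k)$. Squaring the bound in Proposition 3.5 and summing over $t$ proves the inequality. The residuals thus vanish almost surely, and Lemma 3.6 applies. □

For $d\ge5$, any $n_t=\lceil(t+1)^{d/2+\epsilon}\rceil$ with $\epsilon>0$ is admissible. This halves the exponent in the sample sizes of [12] and removes the constants $C_t$.

### 3.3. Convergence analysis of Algorithm 2

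Let $\Gamma_k^\star$, $\chi_k$, and $F$ be as in Lemma 2.4(iii). They depend only on the true inputs.

**Proposition 3.9** (Estimated and true objective)**.** *Let $\mu\in\mathcal P(\mathcal X)$.*

*(i) $V(\mu)-V^\star\le2\big(\widehat V(\mu)-\min\widehat V\big)+6\sum_kw_k\mathcal E_{\Gamma_k^\star}(\widehat\nu_k,\nu_k)$.*

*(ii) If every $\nu_k$ has a density bounded by $\gamma$, then $\mathcal W_1(\mu,\bar\mu)^2\le C\gamma\,(V(\mu)-V^\star)$.*

*Proof of Proposition 3.9.* Put $\epsilon:=\sum_kw_k\mathcal E_{\Gamma_k^\star}(\widehat\nu_k,\nu_k)$ and
$$R(\mu):=\int F\,\mathrm d\mu+2\sum_kw_k\mathcal J_{\Gamma_k^\star}(\mu,\widehat\nu_k).$$
By (2.2), $R-\widehat V$ is constant. All terms in (2.3) vanish at a barycenter $\bar\mu$, so Definition 3.1 gives $R(\bar\mu)\le2\epsilon$. The other inequality in Definition 3.1, together with $F\ge0$, gives
$$V(\mu)-V^\star\le2R(\mu)+2\epsilon=2\big(\widehat V(\mu)-\widehat V(\bar\mu)\big)+2R(\bar\mu)+2\epsilon .$$
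This proves (i).

For (ii), let $x\in\mathcal X$, let $\chi_k$ be differentiable at $y$, and let $u$ have length $s>0$ and the direction of $x-\nabla\chi_k(y)$. From $\Gamma_k^\star(x,y+u)\ge0$ and (2.1) we get
$$s\,\|x-\nabla\chi_k(y)\|\le\Gamma_k^\star(x,y)+\Delta_{\chi_k}(y,s).$$
Integrate against an optimal coupling of $\mu$ and $\nu_k$, use Lemma 2.2, and optimize over $s$. This yields
$$\mathcal W_1(\mu,\nabla\chi_k\sharp\nu_k)^2\le C\gamma\,\mathcal J_{\Gamma_k^\star}(\mu,\nu_k).$$
The choice $\mu=\bar\mu$ shows that $\nabla\chi_k\sharp\nu_k=\bar\mu$. Averaging over $k$ and using (2.3) proves (ii). □

**Theorem 3.10** (Convergence of Algorithm 2)**.** *Let $\nu_1,\dots,\nu_K\in\mathcal P(\mathbb B)$, let Assumption 3.2(ii) hold, and let $(\widehat\mu_t)_{t\ge1}$ be the output of Algorithm 2.*

*(i) For every $t\ge1$,*
$$\mathbb E\big[\mathcal W_2(\widehat\mu_t,G(\widehat\mu_t))^2\big]\le\mathbb E[V(\widehat\mu_t)-V^\star]\le(4d+8+6A)\,\sigma_t^2 .$$

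*(ii) If one input is absolutely continuous, then $\mathcal W_2(\widehat\mu_t,\bar\mu)\to0$ almost surely.*

*(iii) If all inputs have densities bounded by $\gamma$, then $\mathbb E[\mathcal W_1(\widehat\mu_t,\bar\mu)^2]\le C\gamma(1+A)\sigma_t^2$.*

*Proof of Theorem 3.10.* Fix $t$ and drop it from $\sigma_t$, $S_t$, and $Z_t$.

*Step 1: constructing a competitor on $Z$.* Glue optimal couplings between a minimizer of $\widehat V$ and the measures $\widehat\nu_k$. This gives random vectors $Y_k\sim\widehat\nu_k$ whose mean $\bar Y:=\sum_kw_kY_k\in\mathbb B$ satisfies $\sum_kw_k\mathbb E\|\bar Y-Y_k\|^2\le\min\widehat V$. Let $\omega$ be the law of a point of $Z$ nearest to $\bar Y$. The identity $\sum_kw_k\|z-Y_k\|^2=\|z-\bar Y\|^2+\sum_kw_k\|\bar Y-Y_k\|^2$ shows that $\widehat V(\omega)\le\min\widehat V+\sigma^2$.

*Step 2: analyzing the inner loop.* By duality, $\widehat V(\lambda)\ge\widehat V(\lambda^{(s)})+\int f_s\,\mathrm d(\lambda-\lambda^{(s)})$ for all $\lambda\in\mathcal P(\mathbb B)$. Apply this to $\rho^{(s-1)}$ with weight $s-1$ and to $\omega$ with weight 1. Since $\widehat V(\rho^{(s)})\le\widehat V(\lambda^{(s)})$,
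$$s\widehat V(\rho^{(s)})\le(s-1)\widehat V(\rho^{(s-1)})+\widehat V(\omega)+\int f_s\,\mathrm d(\omega^{(s)}-\omega).$$
Each $f_s$ has oscillation at most 4 on $\mathbb B$. The regret bound for exponential weights [11, Theorem 2.2] holds for every sequence of losses and gives
$$\sum_{s=1}^S\int f_s\,\mathrm d(\omega^{(s)}-\omega)\le\sigma^{-2}\log(\#Z)+2\sigma^2S\le3\sigma^2S .$$
Summing over $s$ yields $\widehat V(\rho^{(S)})\le\min\widehat V+4\sigma^2$.

*Step 3: returning to the true inputs.* By Lemma 3.4, $\widehat V(\widehat\mu_t)\le\min\widehat V+(2d+4)\sigma^2$. The gap functions $\Gamma_k^\star$ are deterministic, so Proposition 3.9(i), Assumption 3.2(ii), and Lemma 3.4 prove (i). Since $\sum_t\sigma_t^2<\infty$, we have $V(\widehat\mu_t)\to V^\star$ almost surely. Compactness and uniqueness of $\bar\mu$ give (ii). Statement (iii) follows from Proposition 3.9(ii). □

**Remark 3.11** (Computation)**.** *Each inner step of either algorithm consists of $K$ finite transportation problems, which can be solved in parallel. For the estimators below, the number and size of these problems are polynomial in $N_t$ when $d$ is fixed.*

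## 4. Concrete Examples of Estimators

### 4.1. Empirical estimator

**Proposition 4.1** (Empirical measures)**.** *For arbitrary $\nu_1,\dots,\nu_K\in\mathcal P(\mathbb B)$, the empirical measures satisfy both conditions in Assumption 3.2 with $\sigma(n)=\kappa(n)^{1/2}$ and with $A$ depending only on $d$. In this case $M_t=N_t$.*

*Proof of Proposition 4.1.* Lemma 2.4(ii) gives $\mathcal E(\widehat\nu_k,\nu_k)\le2LD(\widehat\nu_k,\nu_k)$. Now apply Lemma 2.1. □

### 4.2. Local polynomial estimator

In this subsection, constants may also depend on $\alpha$ and $\gamma$.

**Definition 4.2** (Hölder inputs)**.** *For $\alpha>0$ and $\gamma\ge1$, let $\mathcal M(\alpha,\gamma)$ consist of the measures whose support is a convex body $\Omega\subseteq\mathbb B$ and whose density $p$ satisfies the following conditions.*

*(a) $\gamma^{-1}\le p\le\gamma$ on $\Omega$.*

*(b) For each $y\in\Omega$, some polynomial $P_y$ of degree less than $\alpha$ satisfies $|p(z)-P_y(z)|\le\gamma\|z-y\|^\alpha$ for all $z\in\Omega$.*

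*For $\alpha\le1$, let $\mathcal M^\circ(\alpha,\gamma)$ be the subclass in which every boundary point of $\Omega$ belongs to a closed ball of radius $\gamma^{-1}$ contained in $\Omega$.*

A compact set with $\mathcal C^2$-boundary satisfies a uniform interior ball condition. After a dilation, the inputs of Theorem 1.2 therefore belong to some $\mathcal M^\circ(\alpha,\gamma)$.

The following lemma shows that the defect is quadratic in the displacement between $\nu$ and $\widehat\nu$.

**Lemma 4.3** (Displacement and defect)**.** *Let $\nu\in\mathcal P(\mathbb B)$ have a density bounded by $\gamma$, and let $\widehat\nu\in\mathcal P(\mathbb B)$ be random. Let $H\ge0$ be a jointly measurable random function on $\mathbb B$. Suppose that, almost surely, some coupling of $\nu$ and $\widehat\nu$ is concentrated on $\{(y,\widehat y):\|\widehat y-y\|\le H(y)\}$.*

*(i) Almost surely, $\mathcal E(\widehat\nu,\nu)\le C\sup_yH(y)^2$.*

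*(ii) If $\sup_y\mathbb E[H(y)^4]\le a^4$ for some $a>0$, then $\mathbb E\,\mathcal E_\Gamma(\widehat\nu,\nu)\le Ca^2$ for every deterministic $\Gamma$.*

*Proof of Lemma 4.3.* Let $x\in\mathcal X$ and $\|u\|\le H(y)$. Fix $g\in\partial\chi(y)$ and denote the middle term of (2.1) by $\beta(u)$. Then
$$\begin{aligned}\Gamma(x,y+u)+\Gamma(x,y-u)-2\Gamma(x,y)&=\beta(u)+\beta(-u),\\\Gamma(x,y)+\Gamma(x,y+2u)-2\Gamma(x,y+u)&=\beta(2u)-2\beta(u).\end{aligned}$$
Both right-hand sides are at most $2\Delta_\chi(y,2H(y))$, and the second term on each left-hand side is non-negative. Glue the given coupling to an optimal coupling of $(\lambda,\nu)$ for the first line, and of $(\lambda,\widehat\nu)$ for the second. This gives
$$\mathcal E_\Gamma(\widehat\nu,\nu)\le2\gamma\int_{\mathbb B}\Delta_\chi(y,2H(y))\,\mathrm dy .$$
Statement (i) follows from Lemma 2.2. For (ii), monotonicity and Markov's inequality give
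$$\mathbb E\,\Delta_\chi(y,2H(y))\le\Delta_\chi(y,2a)+\sum_{i\ge0}16^{-i}\Delta_\chi(y,2^{i+2}a).$$
By Lemma 2.2, the integral of the right-hand side over $\mathbb B$ is at most $Ca^2$. □

We also need a version of an estimate from [21].

**Lemma 4.4** (Coupling of nearby densities)**.** *Let $p,q\ge m>0$ be densities of equal total mass on a convex body $E$, with $|p-q|\le\epsilon$. Then they admit a coupling that moves no point by more than $s:=\epsilon\operatorname{diam}(E)/(2m)$.*

*Proof of Lemma 4.4.* Assume $\epsilon>0$. For a non-empty closed $B\subseteq E$, let $B^s$ be its closed $s$-neighborhood in $E$. Put $g:=(1-\operatorname{dist}(\cdot,B)/s)_+$ and $W:=\{x\in E:0<g(x)<1\}$.

The Poincaré inequality on convex sets [1] states that $\int_E|g-\bar g|\le\frac12\operatorname{diam}(E)\int_E\|\nabla g\|$, where $\bar g$ is the mean of $g$. Hence $\int_Eg(p-q)\le m|W|$, and
$$\int_Bp+m\int_Wg\le\int_Egp\le\int_Egq+m|W|\le\int_{B^s}q-m\int_W(1-g)+m|W| .$$
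Thus $\int_Bp\le\int_{B^s}q$ for all closed $B$. Strassen's theorem [29, Theorem 11] provides the coupling. □

Given $n$ samples from $\nu\in\mathcal M(\alpha,\gamma)$, we construct $\widehat\nu$ as follows.

(a) Let $\Omega':=\Omega$ if the support is known. Otherwise let $\Omega'$ be the convex hull of the first $\lfloor n/2\rfloor$ samples. Among the last $\lceil n/2\rceil$ samples, let $Y_1,\dots,Y_{n'}$ be those in $\Omega'$.

(b) Let $o$ be the center of a largest ball in $\Omega'$, and let $\mathsf g$ be the Minkowski gauge of $\Omega'-o$. The map $\Phi(x):=o+x\|x\|_\infty/\mathsf g(x)$, with $\Phi(0):=o$, sends $[-1,1]^d$ onto $\Omega'$. Let $\mathcal Q_j$ be the partition of $[-1,1]^d$ into $2^{jd}$ equal cubes. We call the sets $E_Q:=\Phi(Q)$, $Q\in\mathcal Q_j$, the cells of level $j$.

(c) Let $\ell:=\lceil\log_2(n)/(2\alpha+d)\rceil$. For $Q\in\mathcal Q_\ell$, let $(q_{Q,i})_i$ be a basis of the polynomials of degree less than $\alpha$, orthonormal for the uniform distribution on $E_Q$. On $E_Q$, define
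$$\widetilde p:=\sum_i\theta_{Q,i}\,q_{Q,i},\qquad\theta_{Q,i}:=\frac1{n'|E_Q|}\sum_{m:\,Y_m\in E_Q}q_{Q,i}(Y_m).$$
Let $\widetilde\nu$ have density $\widetilde p$. It gives each cell of level at most $\ell$ the fraction of the $Y_m$ lying in that cell.

(d) Obtain $\widehat\nu$ by moving the $\widetilde\nu$-mass of each cell of level $\lceil\log_2(1/h(n))\rceil$ to the image under $\Phi$ of the center of its cube.

If $\Omega'$ has empty interior, or $n'=0$, or $\widetilde p$ takes a negative value, set $\widehat\nu:=\delta_0$. The construction does not use $\gamma$. For $\alpha\le1$, $\widetilde p$ is a histogram.

**Theorem 4.5** (Local polynomial estimator)**.** *Suppose that each input either belongs to $\mathcal M^\circ(\alpha,\gamma)$, or belongs to $\mathcal M(\alpha,\gamma)$ and has known support. Then this estimator satisfies Assumption 3.2(i) with $\sigma(n)=\min\{1,h(n)\sqrt{\log n}\}$, and Assumption 3.2(ii) with $\sigma(n)=h(n)$. The constant $A$ depends only on $d,\alpha,\gamma$.*

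*Proof of Theorem 4.5.* The defect is bounded, so we may assume that $n$ exceeds a constant. Write $h:=h(n)$, and let $\nu'$ be $\nu$ conditioned on $\Omega'$, with density $p'$.

If the support is known, put $\eta:=0$ and go to Step 3. In that case $\Omega'$ contains a ball of radius $c$, since it is a convex subset of $\mathbb B$ with volume at least $\gamma^{-1}$. Otherwise, put $\eta:=C_1(\log(n)/n)^{2/(d+1)}$ with $C_1$ large. Since then $\alpha\le1$, we have $\eta\le Ch$ and $\eta\le C2^{-\ell}$.

*Step 1: approximating the support.* Take an $\eta$-net of the unit sphere with at most $(3/\eta)^d\le Cn^2$ points. For each $u$ in the net, consider the cap
$$\Big\{y\in\Omega:\langle y,u\rangle\ge\max_{z\in\Omega}\langle z,u\rangle-\eta\Big\}.$$
It contains a cap of height $\eta$ of a ball of radius $\gamma^{-1}$, so its $\nu$-mass is at least $c\eta^{(d+1)/2}$. For large $C_1$, the first $\lfloor n/2\rfloor$ samples miss it with probability at most $n^{-4}$.

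Hence, with probability at least $1-Cn^{-2}$, the support functions of $\Omega$ and $\Omega'$ differ by at most $3\eta$ on the sphere. On this event, $\Omega'$ contains a ball of radius $(2\gamma)^{-1}$ around $o$, and
$$\Omega'\subseteq\Omega\subseteq o+(1+C\eta)(\Omega'-o).\tag{4.1}$$

*Step 2: coupling $\nu$ with $\nu'$.* For a unit vector $u$, let $F_u(s):=\int_0^sp(o+vu)v^{d-1}\,\mathrm dv$. Let $c_u$ be the ratio of the values of $F_u$ where the ray leaves $\Omega'$ and where it leaves $\Omega$. By (4.1), both $c_u$ and $\nu(\Omega')$ lie in $[1-C\eta,1]$.

Send $o+su\in\Omega$ to $o+s'u$, where $F_u(s')=c_uF_u(s)$. Then $s'\le s$ and
$$\frac{s^{d-1}(s-s')}{d\gamma}\le F_u(s)-F_u(s')\le C\eta s^d,$$
so points move by at most $C\eta$. The image of $\nu$ has density $p/c_u$ on $\Omega'$, which differs from $p'=p/\nu(\Omega')$ by at most $C\eta$. By Lemma 4.4, $\nu$ and $\nu'$ admit a coupling with displacement at most $C_2\eta$ for a constant $C_2$.

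*Step 3: bounding the fluctuations.* With probability at least $1-\mathrm e^{-cn}$ we have $n'\ge n/4$. Condition on the first half of the samples and on $n'$, and assume that this event and the event of Step 1 hold. The $Y_m$ are then independent with law $\nu'$.

The gauge $\mathsf g$ is $C$-Lipschitz and comparable to the Euclidean norm. Hence $\Phi$ and its inverse $o+z\mapsto z\,\mathsf g(z)/\|z\|_\infty$ are $C$-Lipschitz on $\mathbb R^d$. A cell of level $j$ therefore has diameter at most $C2^{-j}$ and contains a ball of radius $c2^{-j}$. By equivalence of norms on polynomials, $|q_{Q,i}|\le C$ on $E_Q$. The projection in (c) is thus bounded in the supremum norm, and it reproduces polynomials of degree less than $\alpha$. Consequently,
$$|\widetilde p-p'|\le C2^{-\ell\alpha}+C\sum_i|\theta_{Q,i}-\mathbb E\theta_{Q,i}|\quad\text{on }E_Q,\qquad Q\in\mathcal Q_\ell.\tag{4.2}$$

For $Q\in\mathcal Q_j$ with $j\le\ell$, put $\xi_Q:=\widetilde\nu(E_Q)/\nu'(E_Q)-1$ and
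$$\Xi_Q:=|\xi_Q|+\begin{cases}\sum_{Q'\in\mathcal Q_{j+1},\,Q'\subset Q}|\xi_{Q'}|&j<\ell,\\\sum_i|\theta_{Q,i}-\mathbb E\theta_{Q,i}|&j=\ell.\end{cases}$$
Each term is the absolute value of an average of $n'$ independent centered variables, whose sizes and variances are at most $C2^{jd}$. Let $a_j:=(2^{jd}/n)^{1/2}\le Cn^{-\alpha/(2\alpha+d)}$. Expanding fourth moments gives $\mathbb E[\Xi_Q^4]\le Ca_j^4$.

There are at most $Cn$ cubes of level at most $\ell$. By Bernstein's inequality, with probability at least $1-Cn^{-2}$,
$$\Xi_Q\le Ca_j\sqrt{\log n}\qquad\forall j\le\ell,\ \forall Q\in\mathcal Q_j.\tag{4.3}$$
Let $\mathcal G$ be the intersection of all the events above, so that $\mathbb P[\mathcal G^c]\le Cn^{-2}$. For large $n$, on $\mathcal G$ we have $|\xi_Q|\le\frac12$ and, by (4.2), $c\le\widetilde p\le C$ on $\Omega'$.

*Step 4: coupling $\nu'$ with $\widetilde\nu$ on $\mathcal G$.* For $j\le\ell$, let $p_j:=\widetilde p/(1+\xi_Q)$ on each cell $E_Q$ of level $j$. Then $p_0=\widetilde p$ and $p_j\ge c$.

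On a cell $E_Q$ of level $\ell$, the densities $p'$ and $p_\ell$ have equal mass and differ by at most $C(2^{-\ell\alpha}+\Xi_Q)$. On a cell $E_Q$ of level $j<\ell$, the densities $p_{j+1}$ and $p_j$ have equal mass and differ by at most $C\Xi_Q$. Pull each pair back to the cube $Q$, apply Lemma 4.4, and push forward by $\Phi$. This gives couplings within $E_Q$ with displacements at most $C2^{-\ell}(2^{-\ell\alpha}+\Xi_Q)$ and $C2^{-j}\Xi_Q$, respectively.

Compose these couplings in the order $p'\to p_\ell\to\dots\to p_0$. Because the order is from fine to coarse, a point is still in its original cell of level $j$ when the move of level $j$ takes place.

*Step 5: concluding.* The move in (d) has size at most $Ch$, and $2^{-\ell(1+\alpha)}\le Ch$. On $\mathcal G$, we have thus coupled $\nu$ and $\widehat\nu$ with displacement at most
$$H(y):=Ch+C\sum_{j=0}^\ell2^{-j}\sum_{Q\in\mathcal Q_j:\ \operatorname{dist}(y,E_Q)\le C_2\eta}\Xi_Q .$$
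Set $H:=2$ outside $\mathcal G$. Each inner sum has at most $C$ terms because $\eta\le C2^{-\ell}$, and its index set is determined by the conditioning in Step 3. Moreover, $\sum_{j\le\ell}2^{-j}a_j\le Ch$.

Minkowski's inequality gives $\mathbb E[H(y)^4]\le Ch^4+Cn^{-2}\le Ch^4$ for every $y$. By (4.3), $\sup_yH(y)\le Ch\sqrt{\log n}$ on $\mathcal G$. The two parts of Lemma 4.3 now give the two claims. □

Combining Theorems 3.7 and 3.10 with Proposition 4.1 and Theorem 4.5 gives the rates stated in Section 1.

**Corollary 4.6** (Sample complexity)**.** *Let $n=N_t$, and let $\widehat\mu^{\rm I}$ and $\widehat\mu^{\rm II}$ be the outputs of stage $t$ of Algorithms 1 and 2.*

*(i) For arbitrary inputs in $\mathcal P(\mathbb B)$ and the empirical estimator,*
$$\mathbb E\,\mathcal W_1(\widehat\mu^{\rm I},G(\widehat\mu^{\rm I}))\le C\kappa(n)^{1/2},\qquad\mathbb E[V(\widehat\mu^{\rm II})-V^\star]\le C\kappa(n),$$
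*where $C$ depends only on $d$.*

*(ii) For the inputs and the estimator of Theorem 4.5,*
$$\mathbb E\,\mathcal W_1(\widehat\mu^{\rm I},G(\widehat\mu^{\rm I}))\le Ch(n)\sqrt{\log n},$$
$$\mathbb E\big[V(\widehat\mu^{\rm II})-V^\star+\mathcal W_1(\widehat\mu^{\rm II},\bar\mu)^2+\mathcal W_2(\widehat\mu^{\rm II},\bar\mu)^4\big]\le Ch(n)^2,$$
*where $C$ depends only on $d,\alpha,\gamma$.*

## 5. Optimality of the Rates

If $\nu_1=\dots=\nu_K=\nu$, then $\bar\mu=\nu$ and $V(\mu)-V^\star=\mathcal W_2(\mu,\nu)^2$. Also, $G(\mu)=\nu$ for every absolutely continuous $\mu$. A lower bound for estimating $\nu$ in $\mathcal W_1$ therefore applies to the residual, to the distance from the barycenter, and to the square root of the excess objective value.

**Theorem 5.1** (Lower bound)**.** *Let $\alpha\ge0$. There are $c,\gamma_0>0$, depending only on $d$ and $\alpha$, with the following property. Let $\widehat\mu$ be computed by any randomized procedure from at most $n$ samples of each input. Then some $\nu\in\mathcal P_{\rm ac}(\mathbb B)$ with support $\mathbb B$ satisfies*
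$$\mathbb E\,\mathcal W_1(\widehat\mu,\nu)\ge c\,(Kn)^{-\frac{1+\alpha}{2\alpha+d}}\qquad\text{when }\nu_1=\dots=\nu_K=\nu .$$
*One can take $\nu\in\mathcal M(\alpha,\gamma_0)$ if $\alpha>0$, and $\nu\in\mathcal M^\circ(\alpha,\gamma_0)$ if $0<\alpha\le1$.*

*Proof of Theorem 5.1.* Fix a smooth, non-zero, 1-Lipschitz function $\zeta$ supported in $(0,1)^d$, with $|\zeta|\le1$ and $\int\zeta=0$. Divide $[0,d^{-1/2}]^d\subseteq\mathbb B$ into $m$ cubes $z_i+[0,b]^d$, and put $\zeta_i(y):=\zeta((y-z_i)/b)$. For $\varepsilon\in\{\pm1\}^m$, let $\nu^\varepsilon$ have the density
$$|\mathbb B|^{-1}\Big(1+\tfrac12b^\alpha\sum_i\varepsilon_i\zeta_i\Big)\quad\text{on }\mathbb B .$$
The derivatives of order $j$ of the perturbation are $O(b^{\alpha-j})$. By Taylor's formula, $\nu^\varepsilon$ belongs to the stated classes for some $\gamma_0$ independent of $b$.

Let $d_{\rm H}$ be the Hamming distance. Testing against the 1-Lipschitz function $\frac b2\sum_i(\varepsilon_i-\varepsilon_i')\zeta_i$ gives
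$$\mathcal W_1(\nu^\varepsilon,\nu^{\varepsilon'})\ge c\,b^{1+\alpha+d}\,d_{\rm H}(\varepsilon,\varepsilon').$$
If $d_{\rm H}(\varepsilon,\varepsilon')=1$, the Kullback–Leibler divergence between the laws of all $Kn$ samples is at most $CKn\,b^{2\alpha+d}$. Choose $b$ of order $(Kn)^{-1/(2\alpha+d)}$ so that this is at most $\frac12$.

Let $\widehat\varepsilon$ minimize $\mathcal W_1(\widehat\mu,\nu^{\widehat\varepsilon})$. By Pinsker's inequality and Assouad's lemma [31, Theorem 2.12], $\mathbb E\,d_{\rm H}(\widehat\varepsilon,\varepsilon)\ge m/4$ for some $\varepsilon$. Finally, $\mathcal W_1(\nu^{\widehat\varepsilon},\nu^\varepsilon)\le2\mathcal W_1(\widehat\mu,\nu^\varepsilon)$ and $mb^d=d^{-d/2}$. Hence $\mathbb E\,\mathcal W_1(\widehat\mu,\nu^\varepsilon)\ge cb^{1+\alpha}$. □

For fixed $K$, the case $\alpha=0$ shows that Corollary 4.6(i) is optimal when $d\ge5$. For $d\ge3$ and $\gamma\ge\gamma_0$, the bounds in Corollary 4.6(ii) on the excess objective value and on $\mathcal W_1(\widehat\mu^{\rm II},\bar\mu)$ are optimal. The bound there for Algorithm 1 is optimal up to the factor $\sqrt{\log n}$.
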